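# On the Almost Sure Divergence of Two-layer Linear Networks with Label Noise SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) describe label noise SGD on a two-layer linear network in two phases: the weights first shrink, and the model then aligns with the ground truth and converges. We prove that the second phase cannot last. Let the training set be finite, with spanning inputs in dimension $d\ge2$ and a nonzero least-squares solution. If the noise $\pm\sigma$ can change the sign of one label, then the weights diverge almost surely, at every width, every sufficiently small step size $\eta$, and almost every initialization. In the regime of Zhang et al., we show that the weight norm takes $\exp(\Theta(\eta^{-2}\log(1/\eta)))$ steps to reach the scale $\eta^{-1/2}$. The sign condition is sharp for a single neuron. With two or more neurons and a mild condition on the labels, arbitrarily weak noise still causes divergence with positive probability.

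## 1 Introduction

Label noise is widely studied as a regularizer. For a two-layer linear network, Zhang et al. [1] argue that it shrinks the weights and drives the model out of the lazy regime (Phase I), after which the model converges to the ground-truth interpolator (Phase II). They analyze Phase II with gradient descent and regard this substitution as harmless.

Their setting appears to favor a stronger conclusion. The inputs are bounded, the noise takes two values, the data are realizable, and the step size is small. One would expect the noisy algorithm itself to settle into a stationary distribution near the interpolator. This leads to our question:

<div align="center"><i>For how long can Phase II persist if the label noise is left on?</i></div>

**Our Contributions.** We show that no such stationary distribution exists, and we determine the time scale on which stability is lost.

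• *Theoretical analysis.* We study the discrete algorithm directly.

- **Divergence.** If the noise can flip the sign of one label, the weights tend to infinity almost surely (Theorem 4.1). The small ground truth assumed in [1] lets the noise flip every label.
- **Lifetime.** In the regime of [1], the logarithm of the time to instability has order exactly $\eta^{-2}\log(1/\eta)$ (Theorem 4.4).

• *Extension.* Below the sign threshold, a single neuron can be stable under every noise sequence (Proposition 5.1). On the same data, a second neuron removes this guarantee at every positive noise level (Theorem 5.2).

*In summary*, a convergence guarantee for label noise SGD in this setting must have a finite horizon. That horizon is extremely long, so our results are consistent with existing experiments and finite-time theorems.

## 2 Related Work

**Label Noise SGD Theories.** Label noise induces a slow drift toward flat minimizers [2, 3, 4], and it yields sparse recovery in diagonal networks [5]. For two-layer linear networks, Varre et al. [6] proved determinant decay in a diffusion model. After [1], Stéphanovitch and Stromme [7] proved low-rank recovery for the discrete algorithm with two-point noise, at times of order $\eta^{-2}$.

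**Boundedness and Stationarity.** Constant-step SGD has invariant distributions for strongly convex objectives [8] and for a class of separable objectives [9]. Ziyin et al. [10] computed stationary laws for diffusion models of SGD, and Chen et al. [11] studied noise-induced collapse. Nguegnang et al. [12] proved almost sure boundedness of SGD on linear networks in a stochastic approximation setting. In the other direction, Euler schemes with Gaussian noise and superlinear drift can explode at every step size [13]. That argument relies on unbounded noise.

**Finite Steps and Imbalance.** Gradient flow conserves the imbalance between layers [14], while finite steps change it [15]. The stability threshold $4$ in our norm identity is the one in the catapult analysis [16]. Yi and You [17] classified the conservation laws that survive finite steps and studied local reachability. The coordinates $v\pm a$ used below also appear in their paper.

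*In comparison*, we prove divergence with bounded noise and arbitrarily small constant steps, including on realizable data at arbitrary width. We know of no earlier such result for label noise SGD.

## 3 Preliminaries

**Basic Notation and Setup.** Norms are Euclidean or Frobenius. The training set is $\{(x_j,y_j)\}_{j=1}^n\subset\mathbb R^d\times\mathbb R$. We write
$$\Sigma=\frac1n\sum_jx_jx_j^\top,\qquad \mu=\frac1n\sum_jy_jx_j,\qquad \mathcal L(\theta)=\frac1{2n}\sum_j(\theta\cdot x_j-y_j)^2 .$$
The network is $x\mapsto a^\top Wx$, with $W\in\mathbb R^{m\times d}$ and $a\in\mathbb R^m$. Its state is $Z=[W,a]$, its predictor is $\theta=W^\top a$, and its squared norm is $N=\|Z\|^2$. A prime denotes the value after one step.

**Label Noise SGD.** Each step independently draws a uniform index $j$ and a uniform sign, and sets $x=x_j$ and $\tilde y=y_j\pm\sigma$. The update is
$$W'=W+ag^\top,\qquad a'=a+Wg,\qquad\text{where } f=\theta\cdot x,\quad r=\tilde y-f,\quad g=\eta rx. \tag{1}$$
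Each step therefore applies one of $2n$ polynomial maps. A set is *invariant* if all these maps send it into itself.

## 4 Theoretical Analysis: The Long-Run Behavior of Label Noise SGD

**Roadmap.** Section 4.1 states the conditions, Section 4.2 treats divergence, and Section 4.3 treats its time scale. Complete proofs are in the appendices.

### 4.1 Setup and Overview

**Condition 1.** Let $d\ge2$ and $\sigma,b,B>0$.

1. **(A1) Bounded data.** $\|x_j\|\le B$ and $|y_j|\le B$ for all $j$.
2. **(A2) Spanning inputs.** $\Sigma\succeq bI$.
3. **(A3) Flippable labels.** At least $bn$ samples satisfy $\|x_j\|\ge b$ and $|y_j|\le\sigma-b$. We call these samples *flippable*.
4. **(A4) Learning rate.** $0<\eta\le\|\mu\|/\Lambda$, where $\Lambda=\Lambda(d,\sigma,b,B)$ is sufficiently large.

**Remarks on Condition 1.** Take any fixed dataset with spanning inputs, $\mu\ne0$, and one nonzero input with $|y_j|<\sigma$. It satisfies Condition 1 for some $b,B$ and all small $\eta$. The constants $b,B$ make the results uniform when $n$ grows with $1/\eta$. Since $\|\mu\|\le B^2$, a large $\Lambda$ forces $\eta$ to be small.

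| Noise level | Width | Long-run behavior | Result |
|---|---|---|---|
| Flips some label | Any | Divergence almost surely | Theorem 4.1 |
| Regime of [1] | $o(1/\eta)$ | Lifetime $\exp(\Theta(\eta^{-2}\log\frac1\eta))$ | Theorem 4.4 |
| Flips no label | $1$ | A trapping region can exist | Proposition 5.1 |
| Arbitrarily weak | $\ge2$ | Divergence with positive probability, given a label gap | Theorem 5.2 |

*Table 1: Overview of the results.*

### 4.2 Divergence: No Bounded Region Holds the Iterates

**Theorem 4.1 (Almost sure divergence).** *Suppose Condition 1 holds, and let $m\ge1$. From every initialization, almost surely, either $Z_t=0$ at some finite time, or*
$$N_t\to\infty\qquad\text{and}\qquad\limsup_{t\to\infty}\mathcal L(\theta_t)=\infty .$$
*The first alternative is possible only for a Lebesgue-null set of initializations. The only stationary distribution is the point mass at $Z=0$.*

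**Insights from Theorem 4.1.** Phase I of [1] rests on the observation that oscillation shrinks the weights. However, oscillation on a sample $x_1$ shrinks only $a$ and $Wx_1$. A step on another sample can then enlarge the rest of $W$, and further oscillation on $x_1$ leaves that gain intact. Such sequences of samples are rare, but they eventually occur.

**Proof Sketch of Theorem 4.1.** Almost surely, an unbounded trajectory tends to infinity, and the limit points of a bounded trajectory form a compact invariant set. Two lemmas exclude the bounded case. Throughout, we write
$$\Gamma=\eta^{-2}\log(1/\eta).$$

**Lemma 4.2 (No trapping set).** *Under Condition 1, the only nonempty compact invariant set is $\{0\}$.*

**Lemma 4.3 (The origin repels).** *Under Condition 1, if $0<N_0\le\eta$, the expected time until $N_t>\eta$ is at most $e^{C\Gamma}+C\eta^{-2}\log(1/N_0)$, where $C=C(d,\sigma,b,B)$.*

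### 4.3 Lifetime: Matching Upper and Lower Bounds

**Condition 2.** Fix $d\ge2$, $\sigma,B>0$ and $k\ge2$, and let $\eta\to0$.

1. **(B1) Data.** The inputs are i.i.d. from $\mathcal N(0,I)$ conditioned on $\|x\|\le B$. Moreover, $y_j=\theta^\star\cdot x_j$ and $\eta^{-2}\le n\le\eta^{-k}$.
2. **(B2) Ground truth.** $\Lambda'\eta\le\|\theta^\star\|\le\min\{1,\sigma/(2B)\}$ for a sufficiently large constant $\Lambda'$.
3. **(B3) Initialization.** The width is $m=o(1/\eta)$. The entries of $W_0$ and $a_0$ are independent, with laws $\mathcal N(0,1/d)$ and $\mathcal N(0,1/m)$ respectively.

**Remarks on Condition 2.** These are the Gaussian data of [1], conditioned on the input bound assumed there. Their scaling $m\asymp\eta^{-1/2}$, $\|\theta^\star\|\le m^{-1/4}$ is covered whenever $\|\theta^\star\|\ge\Lambda'\eta$. For smaller $\theta^\star$, the zero predictor already attains their Phase II accuracy $O(\eta\log\frac1\eta)$.

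Let $\tau=\inf\{t:N_t>1/(2B^2\eta)\}$. Up to a constant, this is the scale at which the step size becomes unstable.

**Theorem 4.4 (Lifetime).** *Suppose Condition 2 holds. With probability $1-o(1)$ over the data and initialization, Condition 1 holds, and the run satisfies*

1. $\Pr[\tau\le e^{c\Gamma}]\le e^{-c\Gamma}$ *and* $\mathbb E[\tau]\le e^{C\Gamma}$;
2. $\mathbb E\,\#\{t\ge0:\eta\le N_t\le\eta^{-k}\}\le e^{C\Gamma}$.

*Here $c,C>0$ depend only on $d,\sigma,B,k$.*

**Insights from Theorem 4.4.** Any state with $\|\theta-\theta^\star\|\le\|\theta^\star\|/2$ has $N\ge2\|\theta\|\ge\eta$. Part 2 therefore bounds, over the entire infinite run, the expected number of iterations at which the network approximates $\theta^\star$ with polynomially bounded weights. Part 1 shows that the weights do stay at a stable scale for a time with the same exponent, up to a constant.

## 5 Extension: From Sign-Flipping Noise to Arbitrarily Weak Noise

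Theorem 4.1 needs a label whose sign the noise can change.

<div align="center"><i>Does weaker noise restore stability?</i></div>

**A single neuron can be stable below the threshold.**

**Proposition 5.1 (Sharp threshold).** *Let $m=1$ and $d=n=2$. Let $x_1,x_2$ be the standard basis, and let $0<y_1\le y_2$. If $0<\sigma<y_1$, there is a compact set that contains an interpolator in its interior and is invariant for all small $\eta$.*

For $\sigma>y_1$, Theorem 4.1 applies to the same data. The threshold $\min_j|y_j|$ in that theorem thus cannot be lowered by any constant factor.

**Over-parameterization removes the guarantee.**

**Theorem 5.2 (Divergence under weak noise).** *Fix a dataset with spanning inputs. Suppose $x_1,x_2$ are linearly independent and*
$$|y_2|\ge(5+2|\chi|)\,|y_1|,\qquad \chi=\frac{x_1\cdot x_2}{\|x_1\|^2}.$$
*Let $m\ge2$, $M>0$ and $0<\sigma<|y_1|$. For all sufficiently small $\eta$ and almost every initialization with $N_0\le M$, we have $\Pr[N_t\to\infty]>0$.*

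**Insights from Theorem 5.2.** Both results apply to the standard basis with labels $(1,5)$, so the width alone accounts for the difference. For data as in (B1) with $\theta^\star\ne0$, some pair has the required label gap with probability $1-e^{-\Omega(n)}$, because disjoint pairs have it independently with constant probability.

The proof builds an analogue of a Carnot cycle. The two noisy labels of $x_2$ play the role of the two temperatures, and each cycle increases the first-layer norm.

## 6 Conclusion and Outlook

Under constant-step label noise SGD, the converged phase of a two-layer linear network is temporary once the noise can flip a label. We determined the time to instability in the regime of [1] and showed that weaker noise does not guarantee stability beyond width one. We do not know whether the probability in Theorem 5.2 can be less than one. The lifetime exponent for a fixed dataset as $\eta\to0$ also remains open.

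---

## Appendix A: Preliminaries

### A.1 Additional notation and identities

In Appendices A and B, the positive constants $c,C$ depend only on $d,\sigma,b,B$ and may change between occurrences. Put $Y=B+\sigma$ and
$$H=\|Wx\|^2+\|a\|^2\|x\|^2,\qquad \|x\wedge w\|^2=\|x\|^2\|w\|^2-(x\cdot w)^2.$$
We have $\|\theta\|\le N/2$ and $2\|x\||f|\le H$. Expanding (1) gives
$$N'-N=4\eta rf+\eta^2r^2H=\eta r^2(\eta H-4)+4\eta r\tilde y, \tag{2}$$
$$\theta'\cdot x=(1+\|g\|^2)f+\eta rH. \tag{3}$$
A step multiplies $Z$ on the right by a symmetric matrix with eigenvalues in $\{1,1\pm\|g\|\}$.

**Combinations of neurons.** For a fixed unit vector $u\in\mathbb R^m$, let $z=Z^\top u=(w,\alpha)$. Then $w'=w+\alpha g$ and $\alpha'=\alpha+g\cdot w$. The imbalance $D=\|w\|^2-\alpha^2$ satisfies
$$D'=(1-\|g\|^2)D+\|g\wedge w\|^2. \tag{4}$$

**Steps on one sample.** Fix $x_1\ne0$ and put $e=x_1/\|x_1\|$, $v=We$, $p=v+a$ and $q=v-a$. A step on $x_1$ leaves $R=W-ve^\top$ unchanged. Define
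$$P=\tfrac\eta4\|x_1\|^2\|p\|^2,\quad Q=\tfrac\eta4\|x_1\|^2\|q\|^2,\quad S=P+Q,\quad F=P-Q,\quad \Pi=2\sqrt{PQ}.$$
Then $S^2=\Pi^2+F^2$ and $F=\eta\|x_1\|f$. With $\epsilon=\eta\|x_1\|\tilde y$ and $\gamma=\epsilon-F$, the step has $g=\gamma e$, so
$$p'=(1+\gamma)p,\qquad q'=(1-\gamma)q.$$
Consequently,
$$S'=S+\gamma^2(S-2)+2\gamma\epsilon,\qquad \Pi'=|1-\gamma^2|\,\Pi,\qquad F'=(1+\gamma^2)F+2\gamma S. \tag{5}$$

### A.2 Preliminary lemmas

The next two lemmas use only (A1), (A2), $d\ge2$ and $\eta\le1$.

**Lemma A.1.** *Fix a state and a vector $w$. Each of the events*
$$H\ge bN/2,\qquad \|Wx\|^2\ge b\|W\|^2/2,\qquad \|x\wedge w\|^2\ge b\|w\|^2/2$$
*occurs together with $|r|\ge\sigma$ with probability at least $b/(4B^2)$.*

**Proof.** An event is trivial if its right side vanishes. Otherwise, divide the left side by $N$, $\|W\|^2$ or $\|w\|^2$, respectively. The result lies in $[0,B^2]$ and has mean at least $b$. It is therefore at least $b/2$ with probability at least $b/(2B^2)$. For each sample, at least one of its two labels gives $|r|\ge\sigma$. $\square$

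If $|r|\ge\sigma$ and $\eta H\ge8(1+Y/\sigma)$, then (2) gives $N'-N\ge\eta^2\sigma^2H/2$. Setting $K=16(1+Y/\sigma)/b$, we obtain
$$N\ge K/\eta\quad\Longrightarrow\quad\Pr[N'\ge(1+c\eta^2)N]\ge c. \tag{6}$$

**Lemma A.2 (Escape to infinity).** *Let $x_{\min}$ be the smallest nonzero input norm, and let $N_*=C\eta^{-3}x_{\min}^{-2}$ with $C$ large. If $N_0>\bar N\ge N_*$, then with probability at least $1-\bar N/N_0$, the sequence $N_t$ stays above $\bar N$ and tends to infinity. From any initialization, almost surely, $\sup_tN_t=\infty$ implies $N_t\to\infty$.*

**Proof.** If $\eta H\ge5$, then (2) gives $N'-N\ge-4\eta Y^2$. If $\eta H<5$ and $x\ne0$, then $|f|\le3/(\eta x_{\min})$ and $N'-N\ge-4\eta(Y+|f|)|f|$. So no step decreases $N$ by more than $C/(\eta x_{\min}^2)$. Together with (6), this gives
$$\mathbb E[1/N']\le(1-c\eta^2)/N\qquad\text{whenever }N\ge N_* .$$

Stop the chain when $N_t\le\bar N$. The stopped process $1/N_t$ is a nonnegative supermartingale, so stopping occurs with probability at most $\bar N/N_0$. The stopped process $(1-c\eta^2)^{-t}/N_t$ is also a nonnegative supermartingale, hence almost surely bounded. Thus $N_t\to\infty$ if stopping never occurs.

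For the last claim, apply this with $\bar N=N_*$ at the first time $N_t>jN_*$, and let $j\to\infty$. $\square$

## Appendix B: Divergence

### B.1 Step 1: Erasing the weights seen by one sample

Let $x_1$ be flippable. The two values of $\epsilon$ have opposite signs and satisfy $c\eta\le|\epsilon|\le\bar\epsilon$, where $\bar\epsilon=\eta BY$.

**Lemma B.1.** *From any state with $S\le1/4$, some sequence of steps on $x_1$ sends $p,q\to0$ while multiplying each by a positive factor at every step.*

**Proof.** Always choose a label with $\epsilon F\le0$. Initially $(\sqrt P+\sqrt Q)^2\le1/2$. While this holds, $|F|\le1/2$, so $c\eta\le|\gamma|<1$ and $\gamma F\le0$. Hence
$$\sqrt{P'}+\sqrt{Q'}=\sqrt P+\sqrt Q-|\gamma|\,\bigl|\sqrt P-\sqrt Q\bigr|,$$
and the bound persists. Summing over time shows that $\sqrt P-\sqrt Q\to0$. By (5), also $\Pi\to0$. Therefore $P,Q\to0$. $\square$

**Lemma B.2.** *Every nonempty compact set preserved by both steps on $x_1$ contains a state with $v=a=0$.*

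**Proof.** We have $S<2$ on the set. Otherwise, at a maximizer of $S$, a label with $\epsilon F\le0$ would give $\gamma\epsilon>0$, and hence $S'>S$ by (5).

Put $\delta=15\bar\epsilon$, and consider a minimizer of
$$V=\max\{S^2,\Pi^2+\delta^2\}=\Pi^2+\max\{F^2,\delta^2\}.$$
Suppose that $S>1/4$ there. In each of the following cases, one step decreases $V$.

- If $|F|\le2\bar\epsilon$, choose $\epsilon F\le0$. Then $0<|\gamma|\le3\bar\epsilon$ and $\Pi>0$. By (5), $\Pi'<\Pi$ and $|F'|\le\delta$.
- If $2\bar\epsilon<|F|\le1/8$, choose $\epsilon F>0$. Then $\gamma\epsilon<0$, $0<|\gamma|<1$ and $\Pi>0$. Both $S$ and $\Pi$ strictly decrease.
- If $|F|>1/8$, choose $\epsilon F>0$. Then $S'\le S-c\eta$. Since $\delta^2=O(\eta^2)$, we get $V'\le S'^2+\delta^2<S^2\le V$.

So the minimizer has $S\le1/4$. Now apply Lemma B.1 and use that the set is closed. $\square$

### B.2 Step 2: Proof of Lemma 4.2

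Let $\Omega$ be nonempty, compact and invariant. Applying (6) at a maximizer of $N$ shows that $N<K/\eta$ on $\Omega$.

Let $R_*$ be a value of $R$ with maximal norm on $\Omega$. Lemma B.2, applied to $\Omega\cap\{R=R_*\}$, shows that $(W,a)=(R_*,0)$ belongs to $\Omega$.

Suppose $R_*\ne0$. Choose a sample $x_2$ with $R_*x_2\ne0$, and a nonzero noisy label $\tilde y$ for it. We make three moves within $\Omega$.

1. Take a step on $(x_2,\tilde y)$. This leaves $W=R_*$ and sets $a=\bar a:=\eta\tilde yR_*x_2$. Now $v=0$ and $\|\bar a\|^2=O(\eta)$, so $S\le1/4$.
2. Run the sequence of Lemma B.1 for finitely many steps. The vectors $p$ and $-q$ remain positive multiples of $\bar a$. We therefore reach $a=\zeta\bar a$ and $\|v\|\le\|a\|$, with $\zeta>0$ as small as we wish.
3. Take another step on $(x_2,\tilde y)$, at which $f=O(\zeta)$.

The last step gives $R'=R_*+ag^\top(I-ee^\top)$. Since $R_*e=0$,
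$$\|R'\|^2\ge\|R_*\|^2+2a^\top R_*g=\|R_*\|^2+2\zeta\eta^2\tilde y(\tilde y-f)\|R_*x_2\|^2 .$$
For small $\zeta$ this contradicts maximality. Hence $R=0$ on $\Omega$.

Take a step with $r\ne0$ on an input not parallel to $e$. Since $R'=0$, we must have $a=0$, and this holds throughout $\Omega$. A step on $x_1$ then gives $0=a'=\epsilon v$, so $v=0$. $\square$

### B.3 Step 3: Proof of Lemma 4.3

While $N\le\eta$, we have $\|\theta\|\le\eta/2$. Conditionally on the past,
$$\|g\|\le C\eta,\qquad \mathbb E g=\eta\mu+O(\eta^2),\qquad \mathbb E\,gg^\top\succeq\eta^2\sigma^2bI. \tag{7}$$
Let $u$ be a top left singular vector of $Z_0$, and follow $z_t=Z_t^\top u=(w,\alpha)$. Then $\|z_0\|^2\ge N_0/(d+1)$ and $\|z_t\|^2\le N_t$. We stop the chain when it leaves $\{N\le\eta\}$.

**Making the imbalance positive.** On a flippable sample, the two values of $g$ point in opposite directions and have norm at least $c\eta$. Since $\|z'\|^2\ge\|z\|^2+4\alpha\,g\cdot w$, one of them gives $\|z'\|\ge\|z\|$. By (4), this step also shrinks the negative part of $D$ by a factor $1-c\eta^2$.

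After $\lceil C\Gamma\rceil$ such steps, $D\ge-\eta^3\|z\|^2$, and so $\|w\|^2\ge\|z\|^2/3$. One further step from the third event of Lemma A.1 gives
$$D\ge c\eta^2\|z\|^2. \tag{8}$$
Each prescribed step has conditional probability at least $c$, and a failed attempt can be restarted from any state. So the first time $\tau_1$ at which (8) holds or the chain exits satisfies $\mathbb E\tau_1\le e^{C\Gamma}$.

Each step multiplies $\|z\|$ by at least $1-C\eta$. If the chain has not exited by time $\tau_1$, then
$$\log(1/D_{\tau_1})\le\log(1/N_0)+C\log(1/\eta)+\tau_1. \tag{9}$$
By (4), $D$ stays positive from then until the exit.

**A function with positive drift.** Following the classical method of Khasminskii [18], we add a bounded function of the direction to a logarithm. Let
$$U=\log D+A\psi,\qquad \psi=\frac{\ell^2}{\|z\|^2}\in[0,2],\qquad \ell=\alpha+\hat\mu\cdot w,\qquad \hat\mu=\frac{\mu}{\|\mu\|}.$$
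Given $g$, the increment of $U$ is unchanged when $z$ is rescaled, so take $\|z\|=1$. Then $0<D\le1$ and $\|w\|^2\ge1/2$. For any $K_1\ge1$, equation (4) gives
$$D'/D\ge1-\|g\|^2+\min\{1/D,K_1\}\|g\wedge w\|^2.$$
Using (7) and $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, we obtain
$$\mathbb E\log(D'/D)\ge\eta^2\bigl(c\min\{1/D,K_1\}-C\bigr)-CK_1^2\eta^4 .$$

Next put $h=w+\alpha\hat\mu$. Then $\ell'=\ell+g\cdot h$ and $\|z'\|^2=1+4\alpha\,g\cdot w+O(\eta^2)$. Therefore
$$\psi'-\psi=2\ell\,g\cdot h-4\ell^2\alpha\,g\cdot w+(g\cdot h)^2+O(|\ell|\eta^2+\eta^3).$$
We also have
$$\hat\mu\cdot h=\ell,\qquad 2|\alpha|\|w\|=\sqrt{1-D^2}\le1-D^2/2,\qquad \|h\|\ge\|w\|-|\alpha|\ge D/\sqrt2.$$
By (7),
$$\mathbb E[\psi'-\psi]\ge\eta\|\mu\|\ell^2D^2+c\eta^2D^2-C\eta^2|\ell|-C\eta^3 .$$
Combining these estimates with (A4) gives
$$\eta^{-2}\,\mathbb E[U'-U]\ge c\min\{1/D,K_1\}-C+A\bigl(\Lambda\ell^2D^2+cD^2-C|\ell|\bigr)-C(A+K_1^2)\eta .$$

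Fix the constants $c,C$ in this display. Choose $A$ so that $c/D+AcD^2\ge C+3$ for all $D>0$. Then choose $K_1$ so that $cK_1\ge C+2AC+3$. Without its last term, the right side is at least $3$ when $D\le1/K_1$. It is at least $3-AC^2K_1^2/(4\Lambda)$ when $D>1/K_1$. For large $\Lambda$, it follows that $\mathbb E[U'-U]\ge\eta^2$.

We have $U\le2A$ up to and including the exit. By optional stopping, the conditional expected time remaining after $\tau_1$ is at most $\eta^{-2}(2A+\log(1/D_{\tau_1}))$. The lemma now follows from (9). $\square$

### B.4 Step 4: Proof of Theorem 4.1

Consider a ball with rational center and radius, and one of the $2n$ maps. By the conditional Borel–Cantelli lemma, almost surely, if the ball is visited infinitely often, then the map is applied at infinitely many of these visits. This holds simultaneously for all such balls and maps. By continuity, the limit points of a bounded trajectory form a nonempty compact invariant set.

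By Lemma 4.2, a bounded trajectory almost surely tends to $0$. By Lemma 4.3, it almost surely does so only by hitting $0$. By Lemma A.2, an unbounded trajectory almost surely has $N_t\to\infty$.

Almost surely, infinitely many steps have $H\ge bN/2$ and $|r|\ge\sigma$, by Lemma A.1. If $N_t\to\infty$ while $\theta_t$ stayed bounded, then along these steps $\eta rH$ would be the only unbounded term in (3). So $\theta_t$ is unbounded, and by (A2) so is the loss.

For each finite sequence of maps, $Z_t$ is a polynomial in $Z_0$. Its derivative at $0$ is invertible, because $\|g\|<1$ there. Its zero set is therefore null, and there are only countably many finite sequences.

Finally, from every initialization, the probability of lying at time $t$ in a given compact set that excludes $0$ tends to zero. A stationary distribution must give each such set mass zero. $\square$

## Appendix C: Lifetime

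Constants now depend only on $d,\sigma,B,k$, and $\eta$ is sufficiently small.

### C.1 Step 1: Data and initialization

**Lemma C.1.** *With probability $1-o(1)$, the following holds for all unit vectors $\omega$ and all intervals $I$ of length at least $\eta^{3/2}$. The fraction of samples with $\omega\cdot x_j\in I$ is at most $C|I|$. If $I\subset[-B/2,B/2]$, this fraction is at least $c|I|$.*

**Proof.** The density of $\omega\cdot x$ is bounded, and it is bounded below on $[-B/2,B/2]$. Take an $\eta^2$-net of the sphere, and the intervals of length at least $\eta^{3/2}/2$ with endpoints in $\eta^2\mathbb Z\cap[-2B,2B]$. This gives $\eta^{-O(1)}$ pairs. By Chernoff's inequality, the bounds fail for a given pair with probability at most $2\exp(-cn\eta^{3/2})\le2\exp(-c\eta^{-1/2})$. Take a union bound. A general pair is handled by passing to the nearest net point and enlarging or shrinking the interval by $O(\eta^2)$. $\square$

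The choice $I=[B/4,B/2]$ gives (A2) with a constant $b$. Since $|y_j|\le\min\{B,\sigma/2\}$, we also obtain (A1) and (A3). Finally, $\|\mu\|=\|\Sigma\theta^\star\|\ge b\Lambda'\eta$ gives (A4).

Put $\kappa=1/(2B^2)$. With probability $1-o(1)$, we also have
$$x_{\min}\ge1/n,\qquad \eta\le N_0\le\kappa/(4\eta),\qquad \|a_0\|^2\le\eta^{-1/8}.$$
The first bound fails with probability $O(n^{1-d})$. The lower bound on $N_0$ follows by considering a single Gaussian entry. The upper bounds follow from Markov's inequality, since $\mathbb EN_0=m+1$ and $\mathbb E\|a_0\|^2=1$. We fix data and an initialization with all these properties.

Before time $\tau$, we have $\eta H\le1/2$ and $\|g\|\le\eta BY+1/4\le1/2$.

### C.2 Step 2: The lower bound on $\tau$

Put $s=\|a\|^2$, $G=\|W\|^2-s$ and $\bar s=\eta^{-1/4}$. Let $\lambda=c_1\log(1/\eta)$ for a small constant $c_1>0$. We control $N$ when $s$ is large and $G$ when $s$ is small. All estimates concern steps before $\tau$.

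**Large second layer.** From (1) and (2),
$$N'-N\le\eta(\tilde y-f)(\tilde y+3f)\le C\eta,\qquad \|W'\|^2-\|W\|^2\le\eta(\tilde y^2-f^2)\le C\eta. \tag{10}$$
Moreover, $N'-N\le-\eta$ whenever $|f|$ exceeds a constant $C_1$.

By (4), the inequality $\|W^\top u\|^2-(a\cdot u)^2\ge-\|a_0\|^2$ persists for all unit vectors $u$ simultaneously. Taking $u=a/\|a\|$ gives $\|\theta\|^2\ge s(s-\|a_0\|^2)$.

If $s\ge\bar s/2$, it follows that $\|\theta\|\ge\bar s/4$. Lemma C.1 then gives $\Pr[|f|\le C_1]\le C\eta^{1/4}$. For small $c_1$,
$$\mathbb E\,e^{\lambda(N'-N)/\eta}\le C\eta^{1/4}e^{C\lambda}+e^{-\lambda}\le\tfrac12\qquad\text{if }s\ge\bar s/2. \tag{11}$$

**Small second layer.** We have
$$G'-G=\eta^2r^2\bigl(s\|x\|^2-\|Wx\|^2\bigr).$$
If this is positive, then $|f|\le\sqrt s\,\|Wx\|\le sB$. Hence, when $s\le3\bar s$, every step satisfies $G'-G\le C\eta^2\bar s^3=C\eta^{5/4}$.

If also $N\ge\kappa/(4\eta)$, Lemma A.1 gives $G'-G\le-c\eta$ with probability at least $c$. In this case,
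$$\mathbb E\,e^{\lambda(G'-G)/\eta}\le(1-c)e^{C\lambda\eta^{1/4}}+e^{-c\lambda}\le1-c/2. \tag{12}$$

**Combining the estimates.** Define
$$\Phi=\Phi_1+\Phi_2,\qquad \Phi_1=e^{\lambda G/\eta},\qquad \Phi_2=e^{\lambda(N-2\bar s)/\eta}.$$
Suppose $N\ge\kappa/(4\eta)$. We have $\mathbb E\Phi'\le\Phi$ in each of three cases.

- If $\bar s/2\le s\le3\bar s$, both (11) and (12) apply.
- If $s<\bar s/2$, then (12) applies, and (10) gives $\Phi_2'\le e^{C\lambda-\lambda\bar s/\eta}\Phi_1=o(\Phi_1)$.
- If $s>3\bar s$, then (11) applies. Also $G'\le\|W'\|^2\le N-s+C\eta$, so $\Phi_1'\le e^{C\lambda-\lambda\bar s/\eta}\Phi_2=o(\Phi_2)$.

At time $0$, and after any step from a state with $N<\kappa/(4\eta)$, we have $\Phi\le\bar\Phi:=2e^{\lambda\kappa/(3\eta^2)}$. Thus $\mathbb E\,\Phi(Z_{T\wedge\tau})\le(T+1)\bar\Phi$. At time $\tau$, we have $\Phi\ge e^{2\lambda\kappa/(3\eta^2)}$. Markov's inequality gives
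$$\Pr[\tau\le T]\le2(T+1)\,e^{-c_1\kappa\Gamma/3}.$$
This proves the first bound in Theorem 4.4.

### C.3 Step 3: The upper bounds

Let $\bar N=\max\{N_*,\eta^{-k}\}$, which is at most $\eta^{-C}$. At every nonzero state, one of the following kinds of increasing step is available.

1. If $N\ge K/\eta$, then (6) gives $N'\ge(1+c\eta^2)N$ with probability at least $c$.
2. If $\|\theta\|\le\sigma/(4B)$, then $|f|\le\sigma/4$. The two noisy labels have opposite signs and size at least $\sigma/2$, so one gives $rf\ge0$ and $|r|\ge\sigma/4$. By (2) and Lemma A.1, again $N'\ge(1+c\eta^2)N$ with probability at least $c$.
3. Otherwise, $\sigma/(4B)<\|\theta\|<K/(2\eta)$. By Lemma C.1, a fraction at least $c\eta$ of the samples have $f\in[\sigma/16,\sigma/8]$. With the positive label, (2) gives $N'\ge N+c\eta$.

Start from any state with $N\ge\eta$. Every path of such steps reaches $N\ge2\bar N$ using at most $C\Gamma$ steps of the first two kinds and $C\eta^{-2}$ steps of the third. By induction on these two counts, the chain reaches $N\ge2\bar N$ within $L=\lceil C\Gamma\rceil$ steps with probability at least
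$$\pi:=c^{\,C\Gamma}(c\eta)^{C\eta^{-2}}\ge e^{-C'\Gamma}.$$

**Part 2.** By Lemma A.2, a chain started in $\{\eta\le N\le\eta^{-k}\}$ leaves this set for good within $L$ steps with probability at least $\pi/2$. Cover the visits to the set by blocks of $L$ steps, each beginning at the first visit not yet covered. The expected number of blocks is at most $2/\pi$. So the expected number of visits is at most $2L/\pi\le e^{C\Gamma}$.

**The bound on $\mathbb E\tau$.** Divide the run into rounds. A round begins at a state with $N\ge\eta$, runs for $L$ steps, and then waits until $N\ge\eta$. All rounds stop at $\tau$. Each round reaches $\tau$ with conditional probability at least $\pi$.

Since $\|g\|\le1/2$ before $\tau$, each waiting period begins with $N\ge4^{-L}\eta$. By Lemma 4.3, a round has conditional expected length at most $e^{C\Gamma}$. Therefore $\mathbb E\tau\le e^{C\Gamma}/\pi$, which completes the proof of Theorem 4.4. $\square$

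## Appendix D: Weak Noise

### D.1 Proof of Proposition 5.1

The dynamics are unchanged by the rescaling $(Z,y,\sigma,\eta)\mapsto(\sqrt\lambda Z,\lambda y,\lambda\sigma,\eta/\lambda)$. We may therefore assume $y_2=1$, so all noisy labels lie in $[y_1-\sigma,2]$. Put $\omega=(y_1-\sigma)/6$ and $M=4/\omega$. Let $\mathcal K$ consist of the states $(w_1,w_2,a)$ with
$$a\ge0,\qquad \omega\le w_1,w_2\le M,\qquad D:=w_1^2+w_2^2-a^2\le M^2,\qquad a^2\le\sum_{j=1}^2\min\{w_j,2\}^2 .$$
This set is compact, and the interpolator $(y_1,1,1)$ lies in its interior.

Consider a step on sample $j$. Write $w=w_j$, and let $\bar w$ be the other coordinate. Then $w'=w+\gamma a$ and $a'=a+\gamma w$, where $\gamma=\eta(\tilde y-aw)$. In particular,
$$w'^2-a'^2=(1-\gamma^2)(w^2-a^2). \tag{13}$$
For small $\eta$, uniformly on $\mathcal K$, we have $|\gamma|\le1$, $a'\ge(1-\eta w^2)a\ge0$ and $w'\ge w/2$. Also, $\gamma>0$ implies $aw<2$ and hence $a'w'\le4$. We check the remaining constraints.

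- Since $a<3$, the coordinate $w$ can decrease only if $w>2\omega$. Hence $w'\ge\omega$.
- By (13), $D'$ lies between $D$ and $\bar w^2$. Hence $D'\le M^2$.
- If $w'>M$, then $\gamma>0$, so $a'<\omega\le\bar w$. This gives $w'^2\le D'\le M^2$, a contradiction.
- With $\zeta=\min\{\bar w,2\}^2$, the last constraint says that $a^2-w^2\le\zeta$ and $a^2-4\le\zeta$. The first inequality persists by (13). The second persists if $\gamma\le0$ or $a'\le2$. In the remaining case $w'\le2$, so it follows from the first. $\square$

### D.2 Proof of Theorem 5.2

Replacing $(x_j,y_j)$ by $(-x_j,-y_j)$ does not change the chain, so assume $y_1,y_2>0$. We use the notation of Appendix A.1 for $x_1$. Write $x_2=\chi x_1+\beta e_\perp$, where $\beta>0$ and $e_\perp\perp e$ is a unit vector. Put $u=We_\perp$.

Steps on $x_1$ and $x_2$ act on the triple $(v,u,a)$ autonomously, and steps on $x_1$ fix $u$. Since $m\ge2$, the vectors $p=v+a$ and $u$ are linearly independent for almost every initialization. Fix such an initialization with $N_0\le M$.

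By Lemma A.2, it suffices to show that the set of triples reachable by these steps is unbounded. Suppose instead that its closure $\Omega$ is compact. Then $\Omega$ is preserved by all four maps.

Let $I=[y_1-\sigma,y_1+\sigma]$. Call $\xi>0$ *admissible* if $\|x_1\|\xi^2\in I$.

**Step 1: Resetting with the first sample.** Put $M_1=M+2(y_1+\sigma)/\|x_1\|+1$. We prove the following claim for small $\eta$.

*If $(v,u,a)\in\Omega$, $\|v\|^2+\|a\|^2\le M_1$ and $p\ne0$, then $(\xi\hat p,u,\xi\hat p)\in\Omega$ for every admissible $\xi$, where $\hat p=p/\|p\|$.*

We call triples of this form *reset states*.

Let $\epsilon_0=\eta\|x_1\|y_1$. Use the larger label of $x_1$ when $F\le\epsilon_0$, and the smaller label otherwise. Then $|\gamma|\ge\eta\|x_1\|\sigma$. While $|\gamma|\le1/4$, the following statements hold.

- The product $PQ$ decreases geometrically.
- $P$ grows only if $P\le Q+\epsilon_0$, which implies $P\le\sqrt{PQ}+\epsilon_0$.
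- $Q$ grows only if $Q<P$, which implies $Q\le\sqrt{PQ}$.
- $P$ shrinks only if $P>\epsilon_0$.

By induction, $P,Q\le2(S_0+\epsilon_0)=O(\eta)$, where $S_0$ is the starting value of $S$. So $|\gamma|\le1/4$ persists. Moreover, $P$ stays bounded away from zero, and hence $Q\to0$. A limit point in $\Omega$ has $q=0$ and the original $\hat p$ and $u$. Its output on $x_1$ is $f=\|x_1\|\|a\|^2>0$, which is bounded above independently of $\eta$.

On $\{q=0\}$, the two steps act by
$$T_\pm(f)=f(1+\gamma)^2,\qquad \gamma=\eta\|x_1\|(y_1\pm\sigma-f).$$
On the range in question, these maps are increasing and move $f$ toward their fixed points $y_1\pm\sigma$. Iterating $T_+$ gives $f=y_1+\sigma$ in the limit.

In the coordinate $1/f$, their derivatives are $(1+3\gamma-2\epsilon)/(1+\gamma)^3$. These lie in $(0,1)$ because $\epsilon>0$, so both maps are contractions of $I$ in this coordinate. Each fixes an endpoint of $I$ and moves points by $O(\eta)$, so $T_-(I)\cup T_+(I)=I$.

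Every point of $I$ thus lies in the image of $I$ under arbitrarily long compositions. By contraction, it is a limit of points reachable from $y_1+\sigma$. This proves the claim.

**Step 2: Reduction to the plane.** To a reset state, associate
$$\phi=u\cdot\hat p,\qquad \rho=\|u-\phi\hat p\|.$$
Let $\mathcal R$ be the compact set of pairs $(\phi,\rho)$ arising from reset states in $\Omega$. By Step 1, it contains a pair with $\rho>0$ and $\phi^2+\rho^2\le M$.

At any pair in $\mathcal R$, choose an admissible $\xi$ and a label $\tilde y=y_2\pm\sigma$, and take a step on $x_2$. Put
$$h=\eta\beta\bigl(\tilde y-\chi\|x_1\|\xi^2-\beta\xi\phi\bigr).$$
Then (1) gives
$$u'=u+h\xi\hat p,\qquad p'=2\bigl(1+h\chi\|x_1\|/\beta\bigr)\xi\hat p+hu.$$
For small $h$ we can reset again. Expanding in $h$, we obtain a new pair in $\mathcal R$:
$$\phi'=\phi+h\,\frac{2\xi^2+\rho^2}{2\xi}+O(h^2),\qquad \rho'=\rho\Bigl(1-\frac{h\phi}{2\xi}+O(h^2)\Bigr). \tag{14}$$
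The required smallness of $h$ and the error constants are uniform on bounded sets of pairs, and do not depend on $\eta$.

**Step 3: Two ways to make the residual vanish.** With $f=\|x_1\|\xi^2$, we have
$$h=\eta\beta^2\xi\bigl(\Psi(f,\tilde y)-\phi\bigr),\qquad \Psi(f,\tilde y)=\frac{\sqrt{\|x_1\|}}{\beta}\cdot\frac{\tilde y-\chi f}{\sqrt f}.$$
On $I\times[y_2-\sigma,y_2+\sigma]$, the label gap and $\sigma<y_1$ imply $\tilde y>(2+|\chi|)f$. Direct computation then shows that
$$\Psi>0,\qquad \partial_f\Psi<0,\qquad \partial_{\tilde y}\Psi>0,\qquad \partial_f\Psi+\partial_{\tilde y}\Psi<0 .$$
Hence
$$J=\bigl(\Psi(y_1+\sigma,y_2+\sigma),\ \Psi(y_1-\sigma,y_2-\sigma)\bigr)$$
is a nonempty open interval of positive numbers.

For $\phi\in J$ and the label $y_2\pm\sigma$, the function $\xi\mapsto h$ has a unique admissible zero $\xi_\pm(\phi)$. This zero is simple, lies in the interior of the admissible range, and depends smoothly on $\phi$. The signs of the derivatives give $\xi_+(\phi)>\xi_-(\phi)$.

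**Step 4: Reaching $J$.** Fix $\phi_0\in J$. Always use $\xi=\xi_+(\phi_0)$ and the larger label, so that $h=\eta\beta^2\xi(\phi_0-\phi)$. Then (14) is an Euler scheme, with step $\eta$ and local error $O(\eta^2)$, for
$$\dot\phi=\tfrac{\beta^2}2(\phi_0-\phi)(2\xi^2+\rho^2),\qquad \dot\rho=-\tfrac{\beta^2}2(\phi_0-\phi)\,\phi\rho .$$
Along this flow, $\phi\to\phi_0$ exponentially fast, and so $\rho$ stays bounded. Both facts hold uniformly over starting points with $\phi^2+\rho^2\le M$.

For $\eta$ small in terms of $M$, $\sigma$ and the data, the scheme therefore reaches some $\phi_1\in J$ in finitely many steps. By (14), $\rho$ remains positive.

**Step 5: The cycle.** From now on $\eta$ is fixed. Let $\rho_1>0$ be maximal subject to $(\phi_1,\rho_1)\in\mathcal R$.

The zeros in Step 3 are simple. So, for either label, every sufficiently small $h$ of either sign is attained at an admissible $\xi=\xi_\pm(\phi)+O(h)$, locally uniformly in $\phi\in J$. Iterate (14) with these choices and let $h\to0$. By convergence of the Euler scheme and closedness of $\mathcal R$, we can follow either of the equations
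$$\frac{d\rho}{d\phi}=-\frac{\phi\rho}{2\xi_\pm(\phi)^2+\rho^2}$$
in either direction over $J$ without leaving $\mathcal R$. Positive solutions exist and remain positive on compact subintervals of $J$, since the right side is $O(\rho)$ there.

Choose $\phi_2\in J$ with $\phi_2>\phi_1$. Follow the $+$ equation from $(\phi_1,\rho_1)$ to $\phi_2$, and follow the $-$ equation back to $\phi_1$. Call the two curves $\rho_+$ and $\rho_-$.

Wherever the curves meet, $\rho_--\rho_+$ has strictly negative derivative, because $\phi>0$ and $\xi_-<\xi_+$. They meet at $\phi_2$, so $\rho_->\rho_+$ on $[\phi_1,\phi_2)$. Thus $(\phi_1,\rho_-(\phi_1))\in\mathcal R$ and $\rho_-(\phi_1)>\rho_1$, which contradicts the maximality of $\rho_1$. $\square$
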